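# The order of restarted vector extrapolation beyond the degree of the minimal polynomial

Claude

*Autonomous unpublished manuscript*

*Abstract*

We consider the restarted minimal polynomial and reduced rank extrapolation methods for a smooth system $x=G(x)$ in $p$ unknowns, with a nonresonant Jacobian $J$ at the solution. We allow the width $d\le p$ to exceed the degree of the minimal polynomial of $J$. For almost every $G$ with this Jacobian, the error of one cycle has an exact order $r$ in almost every direction. If $J$ is diagonalizable, $r$ is the least integer such that the products of one to $r$ eigenvalues take more than $d$ values. With slightly randomized restarts, the whole sequence has order $r$ locally with high probability. For $r\ge3$, the unmodified methods have order $r$ from most nearby starting points, at the least width giving this order and under further conditions on $J$ and $p$. In particular, if $p\ge2$ and $J=\lambda I$ with $0<|\lambda|<1$, Henrici's method has order $p+1$ for almost every $G$ and most nearby starting points.

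*Keywords:* Polynomial extrapolation methods, nonlinear equations, order of convergence, Henrici's method, derogatory Jacobian.

## 1. Introduction and notations

The minimal polynomial extrapolation (MPE) and reduced rank extrapolation (RRE) methods [12] are applied to a nonlinear system in cycles. A cycle of width $d$ consists of $d+1$ fixed-point steps followed by one extrapolation. When $d$ equals the number $p$ of unknowns, both reduce to Henrici's method [5].

The usual theory takes for $d$ the degree of the minimal polynomial of the Jacobian for the current error. Jbilou and Sadok [6] proved quadratic convergence for this choice, provided that the normalized differences of the iterates stay uniformly independent. Related results, also with conditions on the iterates, are given in [9, p. 373] for Henrici's method, by Le Ferrand [8] for the topological epsilon algorithm, and by Sidi [11] for the RRE. See also [2].

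Since this degree is unknown in practice, Remark (3) of [6] proposes the largest width for which the differences are independent, and states that the convergence property is unchanged. When the Jacobian is derogatory, however, the nonlinear terms can make this width larger than the degree of the minimal polynomial. Uniform independence then fails. We ask what the order of convergence is for such widths.

We find that the additional, almost dependent, differences remove nonlinear terms from the error, one degree after another. For one scalar equation, higher orders are known for Overholt's process [10] and for the restarted Shanks transformation (Kondo and Nakamura [7]). We know of no earlier result of this kind for the MPE or the RRE.

Section 2 determines the order of one cycle for a nonresonant Jacobian, with Jordan blocks allowed. It uses the classical Poincaré normal form [1]. Section 3 treats the whole sequence without any assumption on the iterates, first with randomized restarts and then, for certain spectra and widths, for the unmodified methods. There we follow the volume of exceptional sets under iteration, an idea familiar in complex dynamics [4].

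Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, $n$ is the real dimension of $\mathbb K^p$, and $\mathbb S$ is its Euclidean unit sphere. We write $A^+=(A^*A)^{-1}A^*$. Unless stated otherwise, the determinant of a derivative is that of a real linear map of $\mathbb R^n$. The letters $c$ and $C$ denote positive constants which may change from line to line.

A sequence $x^k\to0$ has *exact order* $r$ if $r^{-k}\log(1/\|x^k\|)$ has a finite positive limit. Its Q-order and R-order [9] are then both equal to $r$.

## 2. The error of one cycle

Let $G$ be $C^\infty$ (holomorphic if $\mathbb K=\mathbb C$) near its fixed point, which we place at $0\in\mathbb K^p$. Let $J=G'(0)$. With $s_i=G^i(x)$, one cycle sends $x$ to

$$T(x)=s_0-\Delta S\,(Y^*\Delta^2S)^{-1}Y^*\Delta s_0. \tag{2.1}$$

Here $\Delta^iS$ has the columns $\Delta^is_0,\dots,\Delta^is_{d-1}$. We take $Y=\Delta S$ for the MPE and $Y=\Delta^2S$ for the RRE. All our statements apply to both methods. We always assume the nonresonance condition

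$$\text{no eigenvalue of }J\text{ is a product of two or more eigenvalues of }J, \tag{2.2}$$

repetitions being allowed. It implies that no product of eigenvalues is $0$ or $1$.

Let $y^{[j]}$ be the vector of all monomials of degree $j$ in $y\in\mathbb K^p$, and define $J_j$ by $(Jy)^{[j]}=J_jy^{[j]}$. The eigenvalues of $J_j$ are the products of $j$ eigenvalues of $J$. Let $\chi_j$ be the minimal polynomial of $\operatorname{diag}(J_1,\dots,J_j)$, with $\chi_0=1$, and let $\nu_j=\deg\chi_j$.

Thus $\nu_1$ is the degree of the minimal polynomial of $J$. If $J$ is diagonalizable, $\nu_j$ counts the distinct products of one to $j$ eigenvalues. Since the powers of an eigenvalue are distinct, $\nu_j\to\infty$. We always assume $\nu_1\le d\le p$, and define $r\ge2$ by

$$\nu_{r-1}\le d<\nu_r. \tag{2.3}$$

There is a unique polynomial map $\Phi=\Phi_1+\dots+\Phi_r$, with $\Phi_j(y)=A_jy^{[j]}$ and $A_1=I$, such that

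$$G(\Phi(y))=\Phi(Jy)+O(\|y\|^{r+1}). \tag{2.4}$$

Indeed, let $G_j$ be the Taylor term of degree $j$. In degree $j$, (2.4) says that $\Phi_j(Jy)-J\Phi_j(y)$ equals $G_j(y)$ plus a term determined by the lower degrees. The operator acting on $\Phi_j$ is regular by (2.2).

The correspondence between $(G_2,\dots,G_r)$ and $(A_2,\dots,A_r)$ is therefore a polynomial bijection with polynomial inverse, and it preserves null sets. We say that a property holds for *almost every* $G$ if, for fixed $J$, it holds whenever these coefficients lie outside a null set. The higher terms of $G$ are arbitrary.

For a polynomial $P(t)=\sum c_it^i$, put $P[s]=\sum c_is_i$. If $s_0=\Phi(y)$, then $s_i=\Phi(J^iy)+O(\|y\|^{r+1})$. Hence, for $j\le r$,

$$P[s]=A_jP(J_j)y^{[j]}+O(\|y\|^{j+1})\quad\text{whenever }\chi_{j-1}\text{ divides }P. \tag{2.5}$$

For $\nu_{j-1}\le l<\nu_j$ and $j\le r$, we set

$$w_l=j,\qquad \omega_l(t)=t^{\,l-\nu_{j-1}}\chi_{j-1}(t),\qquad z_l=\omega_l(J_j)y^{[j]}.$$

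We regard the $z_l$ as vectors of the direct sum on which $B=\operatorname{diag}(J_1,\dots,J_r)-I$ acts. The matrix $B$ is regular. With $A=(A_1,\dots,A_r)$ and $\pi=\chi_{r-1}/\chi_{r-1}(1)$, define

$$U=(ABz_0,\dots,ABz_{d-1}),\qquad V=(AB^2z_0,\dots,AB^2z_{d-1}),$$

$$e=A_r\pi(J_r)y^{[r]},\qquad f=A_r(J_r-I)\pi(J_r)y^{[r]}.$$

Let $Z=U$ for the MPE and $Z=V$ for the RRE, and put

$$\delta(y)=\det(Z^*V),\qquad Q(y)=e-U(Z^*V)^{-1}Z^*f. \tag{2.6}$$

The functions $\delta$ and $\delta Q$ are homogeneous polynomials in the real coordinates of $y$, and $Q$ is homogeneous of degree $r$. We call $G$ *nondegenerate* if neither $\delta$ nor $\delta Q$ vanishes identically. Finally, let $w=w_0+\dots+w_{d-1}$.

The theorem of this section rests on two lemmas.

**Lemma 1.** *There are smooth functions $D(\rho,u)$ and $N(\rho,u)$, defined for small $|\rho|$ and $\|u\|\le2$, with $D(0,u)=\delta(u)$ and $N(0,u)=(\delta Q)(u)$, such that for $x=\Phi(\rho u)$ and $\rho>0$*

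$$\det(Y^*\Delta^2S)=\rho^{2w}D(\rho,u),\qquad T(x)=\rho^r\frac{N(\rho,u)}{D(\rho,u)}\quad\text{if }D(\rho,u)\ne0.$$

**Proof.** We have $\pi(t)=1+(t-1)\sum_{i<d}\xi_it^i$ for some vector $\xi$. Thus

$$\pi[s]=s_0+\Delta S\,\xi,\qquad ((t-1)\pi)[s]=\Delta s_0+\Delta^2S\,\xi.$$

Replacing $s_0$ and $\Delta s_0$ in (2.1) by these two vectors does not change $T(x)$.

Nor does $T(x)$ change if $\Delta S$, $\Delta^2S$ and $Y$ are multiplied on the right by one regular matrix. We use the unit triangular matrix formed by the coefficients of $\omega_0,\dots,\omega_{d-1}$, followed by $\operatorname{diag}(\rho^{-w_l})$. The columns of $\Delta^iS$ become

$$\rho^{-w_l}\big((t-1)^i\omega_l\big)[s],\qquad i=1,2.$$

By (2.5) and Taylor's formula, they extend smoothly to $\rho=0$, where they form $U(u)$ and $V(u)$. In the same way $\rho^{-r}\pi[s]$ and $\rho^{-r}((t-1)\pi)[s]$ extend smoothly, with values $e(u)$ and $f(u)$. Cramer's rule gives the result. □

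**Lemma 2.** *Almost every $G$ is nondegenerate.*

**Proof.** Choose $y$ so that, for each $j\le r$, the minimal polynomial of $J_j$ for $y^{[j]}$ is the minimal polynomial of $J_j$. This is possible because the vectors $y^{[j]}$ span the space of $J_j$, so each of the finitely many proper monic divisors excludes only a proper algebraic set of $y$.

For this $y$, the function $|\delta(y)|^2\|(\delta Q)(y)\|^2$ is a real polynomial in the coefficients of $A_2,\dots,A_r$. It suffices to find one $A$ for which it is not zero.

A multiple of $\chi_{j-1}$ annihilates $y^{[j]}$ if and only if it is a multiple of $\chi_j$. Hence the $z_l$ with $w_l=j$ are a basis of a $B$-invariant space $W_j$. Set

$$X=\operatorname{span}\{z_0,\dots,z_d\},\qquad X'=\operatorname{span}\{z_0,\dots,z_{d-1}\},\qquad z=z_0+z_d.$$

Let $\varphi$ be the linear form on $X$ which adds the coordinates with $w_l=r$. We have $Bz_l\in W_{w_l}$ if $w_l<r$, and $Bz_l=z_{l+1}-z_l$ if $w_l=r$ and $l<d$. Comparing dimensions gives $BX'=\ker\varphi$. Since $\varphi(z)=1$, both $X'$ and $BX'$ are complements of $\mathbb Kz$ in $X$. Moreover, $z$ and $Bz$ are independent, because $J_1$ and $J_r$ have no common eigenvalue.

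The space $BX$ contains $W_1$ and has dimension $d+1\le p+1$, and $Bz\notin W_1$. Therefore the identity on $W_1$ extends to a linear map $A:BX\to\mathbb K^p$ with kernel $\mathbb KBz$. If $z\in BX$, then $Az\ne0$. Otherwise we define $Az$ to be any nonzero vector. The space $BX+\mathbb Kz$ lies in $\bigoplus W_j$, so it meets the first summand $\mathbb K^p$ only in $W_1$. We can thus extend $A$ to the whole direct sum with $A_1=I$.

The kernel of $AB$ on $X$ is $\mathbb Kz$. It follows that the columns of $U$ and those of $V$ are two bases of $ABX$, and so $\delta(y)\ne0$. Put

$$\xi=(Z^*V)^{-1}Z^*f,\qquad \tilde z=\frac{z_{\nu_{r-1}}}{\chi_{r-1}(1)}-\sum_{l<d}\xi_lBz_l\in X.$$

Then $Q(y)=A\tilde z$. The vector $AB\tilde z=f-V\xi$ belongs to $ABX$ and is orthogonal to it, so $\tilde z\in\mathbb Kz$. Applying $\varphi$ gives $\tilde z=z/\chi_{r-1}(1)$, whence $Q(y)\ne0$. □

**Theorem 3.** *Assume (2.2) and $\nu_1\le d\le p$, and let $r$ be given by (2.3).*

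(a) *Let $\alpha(x)=|\det(Y^*\Delta^2S)|/\|\Delta s_0\|^{2w}$. For all small $x\neq0$ with $\alpha(x)>0$,*

$$\|T(x)\|\le C\,\|x\|^r/\alpha(x).$$

(b) *If $u\in\mathbb S$ and $\delta(u)\ne0$, then $T(\rho u)=\rho^rQ(u)+O(\rho^{r+1})$ as $\rho\to0^+$. For almost every $G$, both $\delta(u)$ and $Q(u)$ are nonzero for almost every $u$.*

**Proof.** For $x=\Phi(\rho u)$ with $u\in\mathbb S$, the quantities $\rho$, $\|x\|$ and $\|\Delta s_0\|$ are comparable. Thus $\alpha(x)$ is comparable to $|D(\rho,u)|$, and (a) follows from Lemma 1. Since $\Phi^{-1}(\rho u)=\rho(u+O(\rho))$, Lemmas 1 and 2 give (b). □

Part (a) extends the quadratic convergence theorem of [6] to larger widths, under our assumptions on $G$. If $x^{k+1}=T(x^k)$ tends to $0$ and $\alpha(x^k)$ is bounded below, then $\|x^{k+1}\|=O(\|x^k\|^r)$. Part (b) shows that the exponent cannot be improved.

For instance, let $J$ be diagonalizable with the eigenvalues $\frac12$ and $\frac13$ only. Then $\nu_1,\dots,\nu_4$ are $2,5,9,14$. The order is two for $2\le d\le4$, three for $5\le d\le8$ and four for $9\le d\le13$.

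## 3. Convergence theorems of order $r$

We now remove the condition on $\alpha(x^k)$. Let $G$ be nondegenerate, and set

$$h=\Phi^{-1}\circ T\circ\Phi,\qquad \Omega=|\delta|^2\|\delta Q\|^2.$$

For a nonzero real polynomial, the part of the unit ball where its modulus is at most $t$ has measure at most $Ct^\kappa$, for some $\kappa>0$ [3]. Since $\Omega$ is homogeneous,

$$\operatorname{meas}\{u\in\mathbb S:\Omega(u)\le t\}\le Ct^\kappa. \tag{3.1}$$

**Lemma 4.** *There is a constant $C_0$ with the following property for each small $\theta>0$. Let $0<\rho<\rho_1(\theta)$, $u\in\mathbb S$ and $\Omega(u)>\rho^\theta$. Then $h(\rho v)$ is defined for $\|v-u\|\le\rho^{1/4}$, and on this ball $E(v)=\rho^{-r}h(\rho v)-Q(v)$ satisfies*

$$\|E\|+\|E'\|\le\rho^{1-C_0\theta},\qquad \|Q'\|+\|Q''\|\le\rho^{-C_0\theta}. \tag{3.2}$$

*Moreover,*

$$\big|\log\|h(\rho u)\|-r\log\rho\big|\le C+|\log\Omega(u)|. \tag{3.3}$$

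**Proof.** Both $|\delta(u)|$ and $\|(\delta Q)(u)\|$ lie between $c\,\Omega(u)^{1/2}$ and $C$. On the ball, $\delta(v)$ and $D(\rho,v)$ differ from $\delta(u)$ by $O(\rho^{1/4})$, so their moduli exceed $c\rho^{\theta/2}$. In

$$\frac ND-Q=\frac{N\delta-D\,(\delta Q)}{D\delta},$$

the numerator and its derivative in $v$ are $O(\rho)$. Also, $\Phi^{-1}(x)-x$ is $O(\|x\|^2)$, with derivative $O(\|x\|)$. The quotient rule now gives (3.2).

Finally, $\|Q(u)\|$ lies between $c\,\Omega(u)^{1/2}$ and $C\,\Omega(u)^{-1/2}$. Hence $\|E(u)\|/\|Q(u)\|$ tends to zero uniformly with $\rho$, and (3.3) follows. □

*Randomized restarts*

Fix $0<\eta\le1/(4\|J-I\|)$. Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed in the ball of radius $\eta$ of $\mathbb K^p$, and consider

$$x^{k+1}=T\big(x^k+\|G(x^k)-x^k\|\,\xi_k\big). \tag{3.4}$$

**Theorem 5.** *Assume (2.2) and $\nu_1\le d\le p$. Let $G$ be nondegenerate, as almost every $G$ is. For every sufficiently small $x^0\ne0$, the sequence (3.4) is defined and has exact order $r$ with probability at least $1-C\|x^0\|^c$.*

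**Proof.** Write the argument of $T$ in (3.4) as $\Phi(\rho_ku_k)$ with $u_k\in\mathbb S$. Given $x^k$, this argument is uniform in a ball centred at $x^k$, of radius between $c\|x^k\|$ and $\|x^k\|/2$. Hence $\rho_k$ is comparable to $\|x^k\|$, and the conditional density of $u_k$ is bounded by a constant.

Put $L_k=\log(1/\|x^k\|)$ and $\varepsilon=\min(1/8,\theta/4)$. Call step $k$ successful if $\Omega(u_k)>e^{-\varepsilon(k+1)L_0}$. We claim that, as long as all steps are successful,

$$|r^{-k}L_k-L_0|\le L_0/2,\qquad |L_{k+1}-rL_k|\le2\varepsilon(k+1)L_0.$$

Indeed, the first inequality and $k+1\le r^k$ give $\Omega(u_k)>\rho_k^\theta$. The second then follows from (3.3) for large $L_0$. Since $\sum_i2\varepsilon(i+1)r^{-i-1}\le4\varepsilon$, the first inequality holds at the next index.

If every step is successful, $r^{-k}L_k$ therefore converges to a positive limit. By (3.1), the probability that step $k$ is the first to fail is at most $Ce^{-\kappa\varepsilon(k+1)L_0}$. Summing over $k$ completes the proof. □

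*The unmodified methods*

We turn to

$$x^{k+1}=T(x^k). \tag{3.5}$$

We say that (3.5) has exact order $r$ *from most starting points* if it is defined and has exact order $r$ for all $x^0$ in the ball $\|x^0\|<R$, apart from a set of relative measure $O(R^c)$ as $R\to0$.

The directions of the errors are now determined by the iteration, and we must show that they seldom come too close to the zeros of $\Omega$. We use the function

$$\Theta(u)=\|Q(u)\|^n/|\det Q'(u)|,$$

taken to be $+\infty$ where it is undefined.

**Lemma 6.** *If $G$ is nondegenerate and $\int_{\mathbb S}\Theta^\beta<\infty$ for some $\beta>1/(r-1)$, then (3.5) has exact order $r$ from most starting points.*

**Proof.** Let $\mathcal G$ be the set of $y=\rho u$ with $u\in\mathbb S$, $0<\rho<\rho_1$, $\Omega(u)>\rho^\theta$ and $\Theta(u)<\rho^{-\theta}$. There $|\det Q'(u)|\ge c\rho^{\theta(1+n/2)}$. By (3.2), we can decrease $\theta$ and $\rho_1$ so that, on the ball of Lemma 4,

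$$\|Q'(u)^{-1}\|\le\rho^{-1/10},\qquad\|Q''\|\le\rho^{-1/10},\qquad\|E\|+\|E'\|\le\rho^{9/10}.$$

We first bound the multiplicity of $h$ on $\mathcal G$. On that ball, $Q'(u)^{-1}Q'$ and $Q'(u)^{-1}(Q'+E')$ are $I+O(\rho^{1/20})$. Thus $h$ is injective within the distance $\|y\|^{5/4}$ of $y$. By the contraction principle, the equation $Q(\tilde y)=h(y)$ has a solution with $\|\tilde y-y\|\le\|y\|^{3/2}$ and $Q'(\tilde y)$ regular.

Two points of $\mathcal G$ with the same image and the same $\tilde y$ lie in one ball of injectivity, so they coincide. By Bézout's theorem, the number of regular solutions of $Q(\tilde y)=z$ is at most a constant $N_0$, independent of $z$. Hence $h$ is at most $N_0$-to-one on $\mathcal G$.

For the measure $d\mu=dy/\|y\|^n$, the Jacobian of $h$ on $\mathcal G$ is

$$|\det h'(y)|\,\|y\|^n/\|h(y)\|^n\ge1/(2\Theta(u)).$$

The change of variables formula gives

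$$\mu(F)\le2N_0e^\tau\mu(h(F))\quad\text{if }F\subset\mathcal G\text{ and }\Theta(u)\le e^\tau\text{ on }F. \tag{3.6}$$

Now take $y^0$ in the shell $e^{-L-1}<\|y^0\|\le e^{-L}$, with $L$ large, and write $h^k(y^0)=e^{-L_k}u_k$ with $u_k\in\mathbb S$. For a small $\varepsilon>0$, put

$$\gamma=1+1/\beta<r,\qquad\tau_k=\varepsilon L(\gamma^{k+1}-1).$$

Then

$$\tau_0+\dots+\tau_{k-1}=\beta\tau_k-\varepsilon L(k+1). \tag{3.7}$$

Call step $k$ successful if $\Theta(u_k)<e^{\tau_k}$ and $\Omega(u_k)>e^{-\beta\tau_k/\kappa}$. By Markov's inequality and (3.1), the directions which fail this test have measure at most $Ce^{-\beta\tau_k}$.

As long as all steps are successful, we have

$$|r^{-k}L_k-L|\le L/2,\qquad h^k(y^0)\in\mathcal G,\qquad |L_{k+1}-rL_k|\le C\tau_k.$$

The first statement implies the second for small $\varepsilon$, since $\gamma<r$. The second implies the third by (3.3). Finally, $\sum_iC\tau_ir^{-i-1}\le L/4$ for small $\varepsilon$, which gives the first statement at the next index. In particular, a sequence which never fails has exact order $r$.

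Let $F_k$ be the set of points of the shell whose first failure is at step $k$. On $h^k(F_k)$, the logarithm of the norm lies in an interval of length $r^kL$. Thus $\mu(h^k(F_k))\le Cr^kLe^{-\beta\tau_k}$. Applying (3.6) $k$ times and using (3.7), we obtain

$$\mu(F_k)\le CL(2N_0r)^ke^{-\varepsilon L(k+1)}.$$

For large $L$, the sum over $k$ is at most $CLe^{-\varepsilon L}$. On each shell, $\mu$ is uniformly comparable to normalized Lebesgue measure. We conclude by summing over the shells and applying the local diffeomorphism $\Phi$. □

To verify the integrability condition, we assume that $J$ is diagonalizable over $\mathbb K$, with distinct eigenvalues $\lambda_1,\dots,\lambda_m$, and that

$$\text{the numbers }\lambda^a=\lambda_1^{a_1}\cdots\lambda_m^{a_m},\quad a\in\mathbb Z_{\ge0}^m,\quad\text{are pairwise distinct}. \tag{3.8}$$

Then (2.2) holds and $\nu_j=\binom{m+j}{m}-1$. Write $y=y_1+\dots+y_m$ with $Jy_i=\lambda_iy_i$. Decompose $\Phi_j=\sum_{|a|=j}\Phi_a$, where $\Phi_a$ is homogeneous of degree $a_i$ in $y_i$. Thus $\Phi_a(Jy)=\lambda^a\Phi_a(y)$.

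**Lemma 7.** *Let $2\le q\le r$, and let $y\in\mathbb S$ have all $y_i\ne0$. Let $M$ be a smooth $p\times p$ matrix function near $y$ which does not depend on $\Phi_q$ and is invariant under multiplication of each component $y_i$ by a scalar near $1$. Suppose that each eigenvalue of $M(y)$ is $0$ or of the form $(\lambda^b-1)^{-1}$, with $1\le|b|\le r$ and $|b|\ne q$. For fixed nonzero numbers $c_a$, set*

$$H=\sum_{|a|=q}c_a\big(I-(\lambda^a-1)M\big)\Phi_a.$$

*If $0<\beta<1$, the integral of $|\det H'(y)|^{-\beta}$ over a fixed bounded set of coefficients of $\Phi_q$ is bounded independently of $y$ and $M$.*

**Proof.** Number the eigenspaces so that $\|y_m\|\ge1/m$. Choose a basis $v_1,\dots,v_p$ of eigenvectors, orthonormal within each eigenspace, with $v_i=y_i/\|y_i\|$ for $i\le m$. Its dual basis $\ell_1,\dots,\ell_p$ is bounded in terms of $J$. Choose also an orthonormal basis $g_1,\dots,g_p$ in which $M(y)$ is lower triangular. We add to $\Phi_q$ the polynomial

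$$\Psi_\zeta=\sum_{k=1}^p\zeta_k\,\ell_m^{q-1}\ell_k\,g_k,\qquad\zeta_k\in\mathbb K,\quad|\zeta_k|\le1.$$

Its $k$th term has a single multidegree $a$, and adds to $H$ the function

$$\zeta_kc_a\,\ell_m^{q-1}\ell_k\,\big(I-(\lambda^a-1)M\big)g_k.$$

Differentiate this function at $y$ along $\mathbb Kv_l$, where $l\le k$. The derivative of $M$ does not contribute: it vanishes if $l\le m$, and $\ell_k(y)=0$ if $l>m$. The derivative of $\ell_m^{q-1}\ell_k$ along $v_l$ is zero for $l<k$. For $l=k$ it is $\|y_m\|^{q-1}$, multiplied by $q$ if $k=m$.

The vector $(I-(\lambda^a-1)M(y))g_k$ lies in the span of $g_k,\dots,g_p$. By (3.8), its coefficient on $g_k$ belongs to a fixed finite set of nonzero numbers.

Represent $H'(y)$ from the basis $(v_l)$ to the basis $(g_l)$, with entries which are real linear maps of $\mathbb K$. We have shown that its leading $k\times k$ section depends only on $\zeta_1,\dots,\zeta_k$. Furthermore, $\zeta_k$ only adds $\sigma_k\zeta_k$ to the last diagonal entry of this section, where $|\sigma_k|\ge c$.

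Let $D_k$ be the real determinant of this section, with $D_0=1$. If $D_{k-1}\ne0$, Schur's formula gives

$$\frac{D_k}{D_{k-1}}=\begin{cases}\sigma_k\zeta_k+\alpha_k,&\mathbb K=\mathbb R,\\ |\sigma_k\zeta_k+\alpha_k|^2-|\alpha_k'|^2,&\mathbb K=\mathbb C,\end{cases}$$

where $\alpha_k$ and $\alpha_k'$ do not depend on $\zeta_k$. In both cases, the set of $\zeta_k$ where this ratio has modulus below $t$ has measure at most $Ct$. Therefore

$$\int_{|\zeta_k|\le1}|D_k|^{-\beta}\,d\zeta_k\le C|D_{k-1}|^{-\beta}.$$

Successive integration gives $\int|D_p|^{-\beta}d\zeta\le C$ for every initial $\Phi_q$. The polynomials $\Psi_\zeta$ are uniformly bounded. The lemma follows by integrating over a larger bounded set of $\Phi_q$ and using translation invariance. □

**Theorem 8.** *Let $J$ be diagonalizable over $\mathbb K$ and satisfy (3.8). Let $r\ge3$ and $d=\binom{m+r-1}{m}-1\le p$. Suppose that*

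$$m=1\qquad\text{or}\qquad(r-1)(p-d+1)>p, \tag{3.9}$$

*the second condition being true whenever $p\ge2d-1$. Then, for almost every $G$, the sequence (3.5) has exact order $r$ from most starting points.*

**Proof.** Let the coefficients of the $\Phi_a$, $2\le|a|\le r$, range over a product of balls. We shall bound the integral of $\Theta(y)^\beta$ over these coefficients, for some $\beta>1/(r-1)$, uniformly in $y\in\mathbb S$ with all $y_i\ne0$. Since the balls are arbitrary, Fubini's theorem and Lemmas 2 and 6 will then give the result.

Let $\Gamma(y)$ be the $p\times d$ matrix with columns $\Phi_b(y)$, $1\le|b|<r$, ordered by degree, and let $\Lambda=\operatorname{diag}(\lambda^b-1)$. Since $d=\nu_{r-1}$, we have $U=\Gamma\Lambda K$ and $V=\Gamma\Lambda^2K$. Here $K$ is constant and block diagonal. Its blocks are Vandermonde matrices with rows multiplied by the nonzero numbers $\chi_{|b|-1}(\lambda^b)$, so $K$ is regular. For both methods, (2.6) becomes

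$$Q=\sum_{|a|=r}\pi(\lambda^a)\big(I-(\lambda^a-1)M\big)\Phi_a,\qquad M=\Gamma\Lambda^{-1}\Gamma^+. \tag{3.10}$$

Rescaling the columns of $\Gamma$ does not change $M$. Thus Lemma 7 applies with $q=r$ wherever $\Gamma$ has full rank.

(a) Suppose that the inequality in (3.9) holds, and choose $\beta$ with

$$\frac1{r-1}<\beta<\frac{p-d+1}{p}.$$

Put $\hat y=\sum y_i/\|y_i\|$ and $\hat\Gamma=\Gamma(\hat y)$. We have $M(y)=M(\hat y)$, and $\hat\Gamma$ is bounded. Hence, as in [6, Lemma 4],

$$\|Q(y)\|\le C(1+\|\hat\Gamma^+\|)\le C\det(\hat\Gamma^*\hat\Gamma)^{-1/2}.$$

The square root of this determinant is the product of the distances from each column to the span of the preceding ones. The first $m$ distances are bounded below.

Under normalized Lebesgue measure on the coefficients, the remaining columns are independent and bounded. Their densities are bounded uniformly in $y$, because evaluation of $\Phi_b$ at $\hat y$ has the bounded right inverse $v\mapsto\ell_1^{b_1}\cdots\ell_m^{b_m}v$.

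Each distance is measured to a subspace of real codimension at least $n(p-d+1)/p>n\beta$. Integrating over the columns, from the last to the first, we find that $\|Q(y)\|^{n\beta}$ has an integrable majorant which does not depend on $\Phi_r$. Its integral is bounded uniformly in $y$. Lemma 7 bounds the integral of $|\det Q'(y)|^{-\beta}$ over $\Phi_r$, and the required estimate follows.

(b) If $m=1$, then $r=d+1$, and (a) covers $2\le d<p$. It remains to consider $d=p$.

For $2\le q\le r$, let $\Gamma_q$ be the square matrix obtained by omitting $\Phi_q$ from $(\Phi_1,\dots,\Phi_r)$. Let $\Lambda_q$ be the corresponding diagonal matrix of the numbers $\lambda^b-1$. At the given $y$, all the $\Gamma_q$ are regular for almost all coefficients. Write $\sum_{b=1}^r\xi_b\Phi_b=0$ for the linear relation between these $p+1$ vectors, and set

$$H_q=\big(I-(\lambda^q-1)\Gamma_q\Lambda_q^{-1}\Gamma_q^{-1}\big)\Phi_q=\frac{\lambda^q-1}{\xi_q}\sum_{b=1}^r\frac{\xi_b\Phi_b}{\lambda^b-1}.$$

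By (3.10), $Q=\pi(\lambda^r)H_r$. Thus $Q=\psi H_q$, where $\psi$ is a scalar rational function over $\mathbb K$, homogeneous of degree $r-q$. Euler's identity gives $Q'=H_q'\,(\psi I+y\psi'/q)$, and hence

$$\det\nolimits_{\mathbb K}Q'=(r/q)\,\psi^p\det\nolimits_{\mathbb K}H_q'.$$

Consequently $\Theta(y)\le\|H_q(y)\|^n/|\det H_q'(y)|$ for every $q$.

Choose $q\ge2$ for which $|\xi_q|$ is largest. Since $\Phi_1(y)=y$ is a unit vector, we also have $|\xi_1|\le C|\xi_q|$, and so $\|H_q(y)\|\le C$. Therefore

$$\Theta(y)^\beta\le C\sum_{q=2}^r|\det H_q'(y)|^{-\beta}.$$

Lemma 7 applies to each term, with any $\beta$ such that $1/(r-1)<\beta<1$. □

**Example 9.** In $\mathbb R^2$, with subscripts now denoting coordinates, take $d=2$ and

$$G(x)=\tfrac12x+(x_2^2,\ x_1^2)^{\mathrm T}.$$

Then $r=3$, and (2.4) gives

$$\Phi_2(y)=-4(y_2^2,\ y_1^2)^{\mathrm T},\qquad\Phi_3(y)=\tfrac{64}3y_1y_2\,y.$$

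The polynomial $\delta$ is a nonzero multiple of $(y_1^3-y_2^3)^2$. In (3.10) we have $My=-2y$ and $\pi(\frac18)=\frac18$, so

$$Q(y)=-2y_1y_2\,y,\qquad\Theta=\tfrac13\ \text{ almost everywhere on }\mathbb S.$$

By Lemma 6, Henrici's method has exact order three from most starting points. For $x^0=(0.01,\,0.02)^{\mathrm T}$, one finds $x^1\approx-10^{-6}(4.48,\,8.29)^{\mathrm T}$, while $Q(x^0)=-10^{-6}(4,\,8)^{\mathrm T}$.

**Remarks.** (1) Apply the results to the MPE with $d=p$. Whenever this method is defined, $\Delta S$ is regular, so the rank rule of [6, Remark (3)] selects the width $p$. The order of that variant, in the sense of Theorems 3 and 5, is therefore given by $\nu_{r-1}\le p<\nu_r$. It exceeds two exactly when $p\ge\nu_2$. If $p\ge2$ and $J=\lambda I$, with $\lambda$ neither zero nor a root of unity, Theorem 8 gives the exact order $p+1$ without randomization, for almost every $G$ and from most starting points.

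(2) A scalar Jacobian occurs for the damped Newton map $G(x)=x-\tau F'(x)^{-1}F(x)$, $0<\tau<1$, at a regular zero of $F$. If we normalize $F'(0)=I$, then $G_j$ equals $\tau(j-1)F_j$ plus terms determined by the lower degrees. Thus almost every $F$ gives a map covered by Theorem 8, and the exact order is $d+1$ for each $2\le d\le p$.

(3) A higher order need not mean less work. Under (3.8), the efficiency index $r^{1/(d+1)}$ is largest at $d=2$ when $m=1$ and $p\ge2$, and at $d=m$ when $m\ge2$. All the results concern exact arithmetic, and for $d>\nu_1$ the matrix $\Delta S$ becomes ill-conditioned near the solution.

(4) Theorems 3 and 5 cover every width $\nu_1\le d\le p$ and every Jordan structure satisfying (2.2). We have not proved that randomization can be omitted in all these cases. Beyond Theorem 8, Lemma 6 gives a sufficient condition which involves only the Taylor coefficients of $G$ up to degree $r$.
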